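\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\DeclareMathOperator{\kr}{kr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zh}{\hat{\mathbf{z}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Recurrent Neural Networks \\ The Hessian as a Short Sum of Kronecker Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Naumov wrote the weight Hessian of a recurrent neural network (RNN) over $t$ time steps as a sum of $t^{2}$ Kronecker products. We determine how far this number can be reduced. It is optimal for an exact representation, but not for approximation in the spectral norm. For a ReLU network of fixed depth and width $m$, with arbitrary weights and data, relative error $\eps$ is reached with $O(m\sqrt{t}/\eps)$ products if the loss is taken at the last step, and with $O(t(m/\eps)^{2/3})$ products if a convex loss is summed over all steps. Together with the trivial bounds, both counts are optimal up to a constant factor. For an arbitrary activation function we obtain $O(m\sqrt{t\log (mt)}/\eps)$ products, with the error scaled by the norms of the layer inputs and of the pre-activation Hessian; this is optimal up to the logarithm. We also treat mini-batches, feedback weights and the blocks that couple different layers.
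\end{abstract}

\section{Introduction}

A layer with an $m \times n$ weight matrix has an $mn \times mn$ Hessian. Many second order methods replace this matrix by a Kronecker product of an $m\times m$ and an $n \times n$ matrix, or by a sum of such products. For one sample passing through a feedforward network a single product is exact. A recurrent network reuses its weights at every time step, and then each pair of steps contributes a term. The main theorem of Naumov \cite[Theorem 2]{Naumov} gives the weight Hessian of layer $k$ the form
\begin{equation}
H_{w} = \sum_{s=1}^{t}\sum_{\zeta=1}^{t} C_{s\zeta} \otimes \left( \z^{(k-1,s)} \z^{(k-1,\zeta)^{T}} \right)
\label{naumov}
\end{equation}
where $\z^{(k-1,s)}$ is the input to the layer at step $s$. A mini-batch of $r$ sequences gives $rt^{2}$ terms.

Exact second derivatives of neural networks are well understood \cite{Bishop,Pearlmutter,Mizutani}. Their structure has been used to bound the rank of the Hessian of linear networks \cite{Singh} and to solve Hessian systems in time linear in the depth \cite{Rahimi}. Less is known about the length of \eqref{naumov}. The K-FAC method \cite{MartensGrosse} was extended to RNNs by Martens, Ba and Johnson \cite{MartensBa}, who shorten the double sum by assuming a statistical model for the contributions of different steps. Eschenhagen et al.\ \cite{Eschenhagen} give single-product approximations for layers with shared weights, which are exact for certain linear networks. These works do not guarantee a small error for a general nonlinear network.

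The best approximation by a given number of Kronecker products in the Frobenius norm comes from a singular value decomposition \cite{VanLoan}, and it has been applied to Fisher matrices \cite{Koroko,Yusupov}. However, individual eigenvalues are governed by the spectral norm. Dressler, Uschmajew and Chandrasekaran \cite{Dressler} showed that the Frobenius solution can be poor in that norm and proposed a numerical alternative. A priori spectral bounds are known for special operators, such as inverses of Sylvester operators \cite{Grasedyck}. For the Hessian of a general RNN, the best guaranteed count we know of, exact or approximate, is
\begin{equation}
R_{0} = \min\{rt^{2},\, m^{2},\, n^{2}\}.
\label{trivial}
\end{equation}
Its first entry comes from \eqref{naumov}, and the other two hold for every matrix.

\section{Contributions}

We improve \eqref{trivial} by a polynomial factor and prove matching lower bounds. Let $\kr(M)$ be the least number of Kronecker products with sum $M$, and let
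\[
\kr_{\delta}(M) = \min\{ \kr(\tilde M) : \|M-\tilde M\|_{2} \le \delta \}.
\]
Let $S=rt$ be the total number of steps and $\bar n = \min(n,S)$. Let $d \ge m$ be the number of neurons in layer $k$ and the layers above it. Let $Z$ be the $n \times S$ matrix of layer inputs and $C=[C_{s\zeta}]$ the Hessian with respect to the pre-activations of the layer. Throughout, $c$ denotes a positive absolute constant that may change between occurrences.

First, for every activation function and all weights and data, we show that
\begin{equation}
\kr_{\delta}(H_{w}) \le \frac{c}{\eps}\sqrt{m d S \ln(2mS)} \qquad \text{for } \delta = \eps \|C\|_{2}\|Z\|_{2}^{2}.
\label{main_a}
\end{equation}
If the inputs are linearly independent, then $\|C\|_{2}\|Z\|_{2}^{2}$ lies between $\|H_{w}\|_{2}$ and $\kappa^{2}\|H_{w}\|_{2}$, where $\kappa$ is the condition number of $Z$. A bound of the same kind holds for every block of the full Hessian.

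Then we remove the dependence on the conditioning of the inputs. If $C \succeq 0$, as happens for ReLU with a convex loss, we have
\begin{equation}
\kr_{\delta}(H_{w}) \le c\left( \frac{m d \bar n S^{2}}{\eps^{2}} \right)^{1/3} \qquad \text{for } \delta = \eps \|H_{w}\|_{2}.
\label{main_b}
\end{equation}
The matrix in Naumov's theorem belongs to the loss at a single step. For that loss, ReLU activation and $m_{l}$ output neurons we have
\begin{equation}
\kr_{\delta}(H_{w}) \le \frac{c}{\eps}\sqrt{m\, m_{l}\, r\, \bar n} \qquad \text{for } \delta = \eps \|H_{w}\|_{2}.
\label{main_c}
\end{equation}
For example, take one sequence, fixed depth and accuracy, and all widths equal to $t$. Then $R_{0}=t^{2}$, while the three bounds have order $t^{3/2}\sqrt{\ln t}$, $t^{5/3}$ and $t^{3/2}$.

Finally, we show that these bounds are sharp in the worst case, already for one layer and for every non-affine activation function. The minimum of $R_{0}$ and \eqref{main_b} is optimal up to an absolute constant for all $m,n,r$, all $t \ge 7$ and all $\eps\le 1/3$. For $r=1$ the same is true of \eqref{main_c}. For $r=1$ and $n \ge t$ it is true of \eqref{main_a} up to the square root of the logarithm. Exact representation can require all $t^{2}$ terms, and relative error $1/3$ in the Frobenius norm can require $cR_{0}$ terms.

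The factors in our sums are general matrices, whereas the second factors in \eqref{naumov} have rank one. Our results concern the number of terms, and we make no claim about running time.

\section{Sums of Kronecker Products}

We identify a block matrix $M=[M_{s\zeta}]$ with $\sum M_{s\zeta}\otimes \e_{s}\e_{\zeta}^{T}$; the two differ by permutations of rows and columns. The rearrangement $A \otimes B \mapsto \vect(A)\vect(B)^{T}$ preserves the Frobenius norm, and $\kr(M)$ is the rank of the rearranged matrix \cite{VanLoan}. Equivalently, $\kr(M)$ is the dimension of the span of the blocks $M_{s\zeta}$. Multiplying an approximation of $M$ on both sides shows that
\begin{equation}
\kr_{\delta\|X\|_{2}\|Y\|_{2}}\left( (I \otimes X) M (I \otimes Y)^{T} \right) \le \kr_{\delta}(M).
\label{transfer}
\end{equation}

\subsection{Random Approximation}

In this subsection the blocks are $m\times m$ and $s,\zeta=1,\dots,n$. We fix numbers $\rho_{s\zeta}\in(0,1]$ whose row and column sums are at most $\beta$, and put $L=\lceil \ln (4mn)\rceil \ge 2$.

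The estimator in the next lemma is of the type used in unbiased approximations of real-time recurrent learning \cite{Tallec,Mujika}. The moment comparison follows Haagerup and Thorbj{\o}rnsen \cite{HT} and Buchholz \cite{Buchholz}. We also use a result of Bandeira and van Handel \cite[Proposition 2.1 and Lemma 2.2]{BvH}. Let $\hat G$ be a symmetric $2n \times 2n$ matrix with independent centered Gaussian entries on and above the diagonal. If the variances are at most $1$ and sum to at most $\beta$ in each row, then
\begin{equation}
\Ex \tr \hat G^{2L} \le 2n \left( 2\sqrt{\lceil\beta\rceil+L} + 2\sqrt{2L} \right)^{2L}.
\label{bvh}
\end{equation}

\begin{Lemma}\label{sampling}
Let $\sum N_{s\zeta}N_{s\zeta}^{T} \preceq \alpha I$ and $\sum N_{s\zeta}^{T}N_{s\zeta} \preceq \alpha I$. Then, for every integer $R \ge L$, the matrix $M=[\sqrt{\rho_{s\zeta}}\,N_{s\zeta}]$ is within spectral distance $c\sqrt{\alpha(\beta+L)/R}$ of a sum of $R$ Kronecker products.
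\end{Lemma}

\begin{proof}
For an array $g=(g_{s\zeta})$ of independent standard Gaussian variables put
\[
A(g)=\sum g_{s\zeta}N_{s\zeta}, \qquad G(g)=\sum g_{s\zeta}\sqrt{\rho_{s\zeta}}\,\e_{s}\e_{\zeta}^{T},
\]
so that $\Ex\, A(g)\otimes G(g)=M$. Let $g_{i},g_{i}'$ for $i=1,\dots,R$ be independent copies of $g$. The arrays $g_{i}^{\pm}=(g_{i}\pm g_{i}')/\sqrt2$ are again independent copies of $g$, and
\[
A(g_{i})\otimes G(g_{i})-A(g_{i}')\otimes G(g_{i}') = A(g_{i}^{+})\otimes G(g_{i}^{-})+A(g_{i}^{-})\otimes G(g_{i}^{+}).
\]
With $A_{i}=A(g_{i})$ and $G_{i}=G(g_{i}')$, Jensen's inequality therefore gives
\begin{equation}
\Ex\Big\| \frac1R\sum_{i} A(g_{i})\otimes G(g_{i})-M \Big\|_{2} \le \frac{2}{R}\,\Ex\Big\|\sum_{i} A_{i}\otimes G_{i}\Big\|_{2}.
\label{decouple}
\end{equation}
Write $\hat X=\left[\begin{smallmatrix}0&X\\X^{T}&0\end{smallmatrix}\right]$. The last sum is a submatrix of the symmetric matrix $Y=\sum_{i}\hat A_{i}\otimes\hat G_{i}$.

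Let $\iota$ range over the pairs $(s,\zeta)$, so that $\sum_{\iota}\hat N_{\iota}^{2}\preceq\alpha I$. For a partition $\pi$ of $\{1,\dots,2L\}$ into pairs we claim that
\begin{equation}
\Big\| \sum \hat N_{\iota_{1}}\cdots\hat N_{\iota_{2L}} \Big\|_{2} \le \alpha^{L},
\label{pairing}
\end{equation}
where the sum is over the index sequences that are constant on each pair of $\pi$. To see this, give each pair its own additional tensor factor, with orthonormal basis $\e_{0},(\e_{\iota})$. To the first position of the pair assign $\sum_{\iota}\hat N_{\iota}\otimes\e_{0}\e_{\iota}^{T}$, acting as the identity on the other additional factors. To the second position assign its transpose. Each of these $2L$ matrices has norm at most $\sqrt\alpha$, and their ordered product is the sum in \eqref{pairing} tensored with $(\e_{0}\e_{0}^{T})^{\otimes L}$. This proves the claim.

Let $\xi_{1},\dots,\xi_{R}$ be further independent standard Gaussian variables. By Wick's formula and \eqref{pairing},
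\[
|\Ex\tr(\hat A_{i_{1}}\cdots\hat A_{i_{2L}})| \le 2m\,\alpha^{L}\,\Ex(\xi_{i_{1}}\cdots\xi_{i_{2L}}),
\]
because the last expectation counts the pairings on whose pairs $i_{1},\dots,i_{2L}$ is constant. Also, $\Ex\tr(\hat G_{i_{1}}\cdots\hat G_{i_{2L}})\ge0$, since this trace is a polynomial with nonnegative coefficients in independent standard Gaussians. Hence
\[
\Ex\tr Y^{2L} \le 2m\,\alpha^{L}\,\Ex\tr\Big(\sum_{i}\xi_{i}\hat G_{i}\Big)^{2L} = 2m\,\alpha^{L}\,\Ex\|\xi\|_{2}^{2L}\;\Ex\tr\hat G_{1}^{2L}.
\]
Now use $\Ex\|\xi\|_{2}^{2L}=R(R+2)\cdots(R+2L-2)\le(3R)^{L}$, the bound \eqref{bvh} and $(4mn)^{1/(2L)}\le 2$. We obtain $\Ex\|Y\|_{2}\le c\sqrt{\alpha R(\beta+L)}$. By \eqref{decouple}, some realization has the stated error.
\end{proof}

The parameter $\alpha$ may be large because of a few directions in $\R^{m}$. We represent those directions exactly and sample the rest, much as large entries are kept in matrix sparsification \cite{AHK}.

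\begin{Lemma}\label{weighted}
Let $M=[M_{s\zeta}]$ and $\Phi=\sum\|M_{s\zeta}\|_{F}^{2}/\rho_{s\zeta}$. Then, for every $\delta>0$,
\[
\kr_{\delta}(M)\le c\left( \frac{\sqrt{m\Phi(\beta+L)}}{\delta}+L \right).
\]
\end{Lemma}

\begin{proof}
Assume $M\neq0$ and put $\alpha=\delta\sqrt{m\Phi/(\beta+L)}$. The positive semidefinite matrix
\[
\Sigma=\sum \left(M_{s\zeta}M_{s\zeta}^{T}+M_{s\zeta}^{T}M_{s\zeta}\right)/\rho_{s\zeta}
\]
has trace $2\Phi$. Let $\Pi$ be its spectral projector for the eigenvalues that are at most $\alpha$. Then $\rank(I-\Pi)\le2\Phi/\alpha$. Put $M'=[\Pi M_{s\zeta}\Pi]$. The blocks of $M-M'$ lie in the space $\{X:\Pi X\Pi=0\}$, whose dimension is at most $2m\rank(I-\Pi)$. Thus $\kr(M-M')\le4m\Phi/\alpha$.

For $N_{s\zeta}=\Pi M_{s\zeta}\Pi/\sqrt{\rho_{s\zeta}}$, both sums in Lemma \ref{sampling} are bounded by $\Pi\Sigma\Pi\preceq\alpha I$. Therefore $\kr_{\delta}(M')\le L+c\,\alpha(\beta+L)/\delta^{2}$. Adding the two counts gives the result.
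\end{proof}

\begin{Corollary}\label{frobenius}
Every matrix $M$ acting on $\R^{m}\otimes\R^{n}$ satisfies $\kr_{\delta}(M)\le c\sqrt{mn}\,\|M\|_{F}/\delta$.
\end{Corollary}

\begin{proof}
If $\delta\ge\|M\|_{F}$, take $\tilde M=0$. Otherwise, exchange the two factors if necessary so that $m\le n$, and apply Lemma \ref{weighted} with $\rho_{s\zeta}=1$ and $\beta=n$. Both occurrences of $L$ are absorbed, because $L\le c\sqrt{mn}\le cn$.
\end{proof}

\subsection{Matrices of Small Cut Rank}

A matrix with $S\times S$ blocks has \textit{cut rank} at most $d$ if, for every $\sigma$, both submatrices $[M_{s\zeta}]_{s\le\sigma<\zeta}$ and $[M_{s\zeta}]_{\zeta\le\sigma<s}$ have rank at most $d$. This is the quasiseparable structure of time-varying linear systems \cite{Dewilde}. We use it in two ways.

\begin{Lemma}\label{cut}
Let $M$ have $S \times S$ blocks of size $m\times m$ and cut rank at most $d$, where $d\ge m$. Then, for $0<\eps\le1$,
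\[
\kr_{\eps\|M\|_{2}}(M)\le \frac{c}{\eps}\sqrt{mdS\ln(2mS)}.
\]
\end{Lemma}

\begin{proof}
Take $\rho_{s\zeta}=1/(1+|s-\zeta|)$ and $\beta=1+2\ln S$. The block $(s,\zeta)$ belongs to exactly $|s-\zeta|$ of the $2(S-1)$ submatrices in the definition of cut rank. Each of these has squared Frobenius norm at most $d\|M\|_{2}^{2}$. Hence
\[
\Phi=\|M\|_{F}^{2}+\sum|s-\zeta|\,\|M_{s\zeta}\|_{F}^{2}\le(mS+2dS)\|M\|_{2}^{2}\le3dS\|M\|_{2}^{2}.
\]
Apply Lemma \ref{weighted}, noting that $L\le c\ln(2mS)\le c\sqrt{mS\ln(2mS)}$.
\end{proof}

The second use is a repeated application of the shorted operator \cite{Anderson}.

\begin{Lemma}\label{split}
Let $M\succeq0$ have cut rank at most $d$, and divide $\{1,\dots,S\}$ into $q$ intervals. Then $M=M_{0}+K$, where $M_{0}\succeq0$ is block diagonal with respect to the intervals, $K\succeq0$, and $\rank K\le2dq$.
\end{Lemma}

\begin{proof}
Start from $K=M$ and treat the intervals in turn. Write $K=G^{T}G$. Let $G_{1}$ consist of the columns that belong to the current interval and $G_{2}$ of the other columns. Replace $G_{1}$ by $\Pi G_{1}$, where $\Pi$ is the orthogonal projector onto the range of $G_{2}$.

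This keeps $K\succeq0$, subtracts $G_{1}^{T}(I-\Pi)G_{1}\succeq0$ from the diagonal block of the interval, and changes no other entry. In particular, $G_{2}^{T}G_{1}$ is always the corresponding submatrix of $M$. The two cuts at the ends of the interval bound its rank by $2d$. The new diagonal block has rank equal to $\rank(\Pi G_{1})=\rank(G_{2}^{T}G_{1})\le2d$. Finally, the rank of a positive semidefinite matrix is at most the sum of the ranks of its diagonal blocks.
\end{proof}

\section{Recurrent Neural Network (RNN)}

\subsection{Forward and Backward Propagation}

We use the network of \cite{Naumov}, with layers $k=1,\dots,l$ of widths $m_{k}$. The $r$ sequences of a mini-batch are placed one after another, so that the steps are $s=1,\dots,S$. Forward propagation is given by
\begin{equation}
\z^{(k,s)}=\mathbf f(\y^{(k,s)}),\qquad
\y^{(k,s)}=W^{(k)}\z^{(k-1,s)}+U^{(k)}\z^{(k,s-1)}+\mathbf b^{(k)}=\Theta^{(k)}\zh^{(k,s)}.
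\label{forward}
\end{equation}
Here $\Theta^{(k)}=[W^{(k)},U^{(k)},\mathbf b^{(k)}]$, and $\zh^{(k,s)}$ stacks $\z^{(k-1,s)}$, $\z^{(k,s-1)}$ and $1$. The input is $\z^{(0,s)}=\x^{(s)}$. At the first step of each sequence $\z^{(k,s-1)}$ is read as zero. The function $\mathbf f$ applies a scalar activation $f$ to each component, and $f$ is assumed to be $C^{2}$ near every pre-activation. For ReLU this means that no pre-activation vanishes. The loss is $\mathcal E=\sum_{s}\mathcal E^{(s)}(\z^{(l,s)})$ with arbitrary $C^{2}$ functions $\mathcal E^{(s)}$, some of which may be zero.

Stack the vectors with $k\ge1$, by time and then by layer, into $\y$, $\z$ and $\zh$. Let $\mathcal W$ be the strictly lower triangular matrix that multiplies $\z$ in the equation for $\y$. Let $E$ be the zero-one matrix that copies the entries of $\z$ to their places in $\zh$. Let $\mathbf g$ and $B$ be the gradient and Hessian of $\mathcal E$ as an explicit function of $\z$, and put $F=\diag(\mathbf f'(\y))$. Backward propagation through time solves
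\[
\bu=\mathbf g+\mathcal W^{T}\bv,\qquad \bv=F\bu.
\]
We define
\begin{equation}
J=(I-\mathcal WF)^{-1},\qquad D=FBF+\diag(\bu\circ\mathbf f''(\y)),\qquad \mathcal C=J^{T}DJ,\qquad \mathcal Q=EFJ,
\label{defs}
\end{equation}
where $\circ$ is the component-wise product. The matrix $D$ is block diagonal in time. We write $C^{(k,k')}$ and $Q^{(k,k')}$ for the submatrices of $\mathcal C$ and $\mathcal Q$ with rows in layer $k$ and columns in layer $k'$. Subscripts $s\zeta$ select their time blocks.

\subsection{Exact Hessian}

The following formula is the standard second order chain rule, compare \cite{Pearlmutter,Mizutani,Rahimi}, and we do not claim it as new. We prove it because the coefficients printed in \cite{Naumov} need a correction. Matrices are vectorized by rows.

\begin{Theorem}\label{exact}
For the network \eqref{forward}, the block of the Hessian of $\mathcal E$ that belongs to $\Theta^{(k)}$ and $\Theta^{(k')}$ is
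\begin{align}
H^{(k,k')}={}&\sum_{s,\zeta}C_{s\zeta}^{(k,k')}\otimes\left(\zh^{(k,s)}\zh^{(k',\zeta)^{T}}\right)\nonumber\\
&+\sum_{s,\zeta}\left[\left(\bv^{(k,s)}\zh^{(k',\zeta)^{T}}\right)\otimes Q_{s\zeta}^{(k,k')}+Q_{\zeta s}^{(k',k)^{T}}\otimes\left(\zh^{(k,s)}\bv^{(k',\zeta)^{T}}\right)\right]P,
\label{full}
\end{align}
where $P\vect(\Theta^{(k')})=\vect(\Theta^{(k')^{T}})$ is the transposition permutation. In particular, with $C=C^{(k,k)}$ and $Z=[\z^{(k-1,1)},\dots,\z^{(k-1,S)}]$, the Hessian with respect to $W^{(k)}$ is
\begin{equation}
H_{w}=\sum_{s,\zeta}C_{s\zeta}\otimes\left(\z^{(k-1,s)}\z^{(k-1,\zeta)^{T}}\right)=(I\otimes Z)\,C\,(I\otimes Z)^{T}.
\label{hw}
\end{equation}
The matrices $C^{(k,k')}$ and $Q^{(k,k')}$ have cut rank at most $\max(d_{k},d_{k'})$, where $d_{k}=m_{k}+\dots+m_{l}$. The last statement remains true if $D$ is replaced by any symmetric matrix that is block diagonal in time.
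\end{Theorem}

\begin{proof}
Let dots denote derivatives along a straight line in parameter space. Put $\eta^{(k,s)}=\dot\Theta^{(k)}\zh^{(k,s)}$ and $\chi^{(k,s)}=\dot\Theta^{(k)}(E\dot{\z})^{(k,s)}$. Differentiating \eqref{forward} gives
\[
\dot{\y}=\mathcal W\dot{\z}+\eta,\qquad \dot{\z}=F\dot{\y},\qquad \ddot{\y}=\mathcal W\ddot{\z}+2\chi,\qquad \ddot{\z}=F\ddot{\y}+\mathbf f''(\y)\circ\dot{\y}\circ\dot{\y}.
\]
Thus $\dot{\y}=J\eta$ and $E\dot{\z}=\mathcal Q\eta$. Also,
\[
\mathbf g^{T}\ddot{\z}=\bu^{T}\ddot{\z}-\bv^{T}(\ddot{\y}-2\chi)=\bu^{T}(\mathbf f''(\y)\circ\dot{\y}\circ\dot{\y})+2\bv^{T}\chi.
\]
Therefore $\ddot{\mathcal E}=\dot{\z}^{T}B\dot{\z}+\mathbf g^{T}\ddot{\z}=\eta^{T}\mathcal C\eta+2\bv^{T}\chi$. Polarization and the identity $\vect(X)^{T}(A\otimes A')\vect(Y)=\tr(X^{T}AYA'^{T})$ give \eqref{full}. If only $W^{(k)}$ varies, then $\dot{\z}^{(k-1,s)}=0$, so $\chi=0$ and we obtain \eqref{hw}.

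Now split all stacked matrices after step $\sigma$, with subscripts $1$ and $2$ for the earlier and later steps. We have $J_{12}=0$ and $J_{21}=J_{22}\mathcal W_{21}F_{11}J_{11}$. Hence $\mathcal Q_{12}=0$ and
\[
\mathcal C_{21}=\mathcal C_{12}^{T}=J_{22}^{T}D_{22}J_{22}\mathcal W_{21}F_{11}J_{11},\qquad
\mathcal Q_{21}=(E_{21}+E_{22}F_{22}J_{22}\mathcal W_{21})F_{11}J_{11}.
\]
The matrices $\mathcal W_{21}$ and $E_{21}$ vanish outside the columns of step $\sigma$. The columns of $F_{11}J_{11}$ that belong to layer $k$ vanish in the layers below $k$. So the layer $k$ columns of $\mathcal C_{21}$ and $\mathcal Q_{21}$ factor through $d_{k}$ coordinates, which proves the rank bounds.
\end{proof}

Blocks of $C$ that join different sequences vanish, so \eqref{hw} confirms the shape of \eqref{naumov} and the count \eqref{trivial}. However, the coefficients in \cite{Naumov} leave out the $f''$ terms of the earlier steps, and the formula given there for the feedback weights leaves out the second line of \eqref{full}. For example, take one ReLU neuron with $W=1$, $\mathbf b=0$, inputs $1,0,0$ and loss $\frac12(z^{(1,3)})^{2}=\frac12U^{4}$. The second derivative at $U=1$ is $6$, whereas that formula gives $4$.

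\subsection{Hessian with Fewer Kronecker Products}

Fix a layer $k$ and write $m=m_{k}$, $n=m_{k-1}$ and $d=d_{k}$, where $m_{0}$ is the input dimension. Let $0<\eps\le1$.

\begin{Theorem}\label{upper}
Let $H_{w}$ be the weight Hessian \eqref{hw}, for any depth, activation function, weights and data.
\begin{enumerate}
\item[(a)] For $\delta=\eps\|C\|_{2}\|Z\|_{2}^{2}$ we have $\kr_{\delta}(H_{w})\le c\,\eps^{-1}\sqrt{mdS\ln(2mS)}$.
\item[(b)] If $C\succeq0$, then for $\delta=\eps\|H_{w}\|_{2}$ we have $\kr_{\delta}(H_{w})\le c\,(md\bar nS^{2}/\eps^{2})^{1/3}$.
\end{enumerate}
\end{Theorem}

\begin{proof}
By Theorem \ref{exact}, $C$ has cut rank at most $d$. Part (a) follows from Lemma \ref{cut} and \eqref{transfer}.

For part (b) assume $H_{w}\ne0$, and write $H[K]=(I\otimes Z)K(I\otimes Z)^{T}$. The columns of $Z$ span a space of dimension at most $\bar n$. Applying Corollary \ref{frobenius} in an orthonormal basis of that space gives
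\begin{equation}
\kr_{\delta}(H[K])\le c\sqrt{m\bar n\rank K}\;\|H[K]\|_{2}/\delta.
\label{lowrank}
\end{equation}
Let $\Lambda=(md\bar nS^{2}/\eps^{2})^{1/3}$. If $\Lambda\ge S^{2}$, the exact sum \eqref{hw} suffices. If $\Lambda<S$, then $\Lambda^{3}\ge m^{2}S^{2}$ implies $\Lambda\ge m^{2}\ge\kr(H_{w})$.

In the remaining case put $\tau=\lfloor\Lambda/S\rfloor$, so that $\Lambda/(2S)\le\tau\le S$. Divide the steps into at most $2S/\tau$ intervals of length at most $\tau$, and write $C=C_{0}+K$ as in Lemma \ref{split}. The matrix $C_{0}$ has at most $S\tau$ nonzero blocks, so $\kr(H[C_{0}])\le\Lambda$. Also, $\rank K\le4dS/\tau\le8dS^{2}/\Lambda$. Since $0\preceq K\preceq C$, we have $0\preceq H[K]\preceq H_{w}$ for every $Z$. Thus \eqref{lowrank} gives
\[
\kr_{\delta}(H[K])\le\frac c\eps\sqrt{\frac{md\bar nS^{2}}{\Lambda}}=c\Lambda.
\]
Since $H_{w}=H[C_{0}]+H[K]$, the proof is complete.
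\end{proof}

\begin{Corollary}\label{relu}
Suppose that $\bu\circ\mathbf f''(\y)=0$. This holds for ReLU and leaky ReLU, and for every activation function when $\mathbf g=0$. If the functions $\mathcal E^{(s)}$ are convex, then \eqref{main_b} holds. If the loss depends only on the last step of each sequence, then \eqref{main_c} holds.
\end{Corollary}

\begin{proof}
Here $D=FBF$. In the first case $D\succeq0$, so $C\succeq0$. In the second case $\rank C\le\rank B\le rm_{l}$, and we apply \eqref{lowrank} with $K=C$.
\end{proof}

The same proof applies to the Gauss--Newton matrix for any activation function, since it is obtained by replacing $D$ with $FBF$. For an indefinite Hessian we may split $D$ into its positive and negative parts. This gives $H_{w}=H_{+}-H_{-}$, and the proof of Theorem \ref{upper}(b) applies to each part. So the count in \eqref{main_b} always suffices for the error $\eps(\|H_{+}\|_{2}+\|H_{-}\|_{2})$.

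\begin{Corollary}\label{allblocks}
Let $\hat Z_{k}$ and $V_{k}$ have the columns $\zh^{(k,s)}$ and $\bv^{(k,s)}$. For all $k,k'$ there are matrices $M,M'$ with $\kr(M)+\kr(M')\le c\,\eps^{-1}d_{1}\sqrt{S\ln(2d_{1}S)}$ such that, in the spectral norm,
\[
\|H^{(k,k')}-M-M'P\|\le\eps\left(\|C^{(k,k')}\|\|\hat Z_{k}\|\|\hat Z_{k'}\|+\|Q^{(k,k')}\|\|V_{k}\|\|\hat Z_{k'}\|+\|Q^{(k',k)}\|\|\hat Z_{k}\|\|V_{k'}\|\right).
\]
\end{Corollary}

\begin{proof}
The rows of $\mathcal Q$ that belong to the network input or to the constant $1$ vanish. After deleting them and padding with zeros, each of $C^{(k,k')}$, $Q^{(k,k')}$ and $Q^{(k',k)}$ has $d_{1}\times d_{1}$ blocks and cut rank at most $d_{1}$. Apply Lemma \ref{cut} and \eqref{transfer} to each of the three sums in \eqref{full}. Exchanging the two Kronecker factors changes neither the norm nor the number of terms.
\end{proof}

These approximations preserve the entire spectrum. If $\|H_{w}-\tilde H\|_{2}\le\delta$, then the symmetric part of $\tilde H$ obeys the same bound and has at most twice as many terms. By Weyl's inequality, each of its ordered eigenvalues is within $\delta$ of the corresponding eigenvalue of $H_{w}$.

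\section{Lower Bounds}

In this section the network has one layer, so $d=m_{l}=m$, and we drop the layer index. We assume that $f$ is \textit{non-affine} in the following sense: it is $C^{2}$ near two points $y_{0},y_{1}$ whose slopes $\phi_{0}=f'(y_{0})$ and $\phi_{1}=f'(y_{1})$ differ. We label them so that $\phi_{1}\ne0$.

The loss is half the squared error, summed over all steps or taken at the last step, and the targets equal the outputs. Then $\mathbf g=0$ and $C\succeq0$. The quadratic form of $H_{w}$ at $\dot W$ is the sum of $\|\dot{\z}^{(s)}\|_{2}^{2}$ over the steps that carry a loss, where
\begin{equation}
\dot{\z}^{(s)}=\diag(\mathbf f'(\y^{(s)}))\left(U\dot{\z}^{(s-1)}+\dot W\x^{(s)}\right).
\label{linearized}
\end{equation}

\subsection{A Matrix with No Short Approximation}

Let $a,b,h,\mu,N_{1},N_{2}$ be positive integers. We use the indices
\[
0\le i<aN_{1},\qquad 0\le j<bN_{2},\qquad 0\le\nu<h,\qquad p,q,\omega\in\mathbb Z/\mu\mathbb Z.
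\]
Give distinct rows of $\dot W$ the names $(i,p)$ and $(j,\nu,\omega)$, and call them \textit{ports} of the first and second kind. Give distinct columns the names $(j,q)$ and $(i,\nu,\omega)$, and call them \textit{labels} of the first and second kind. Let $H_{0}$ be the matrix of the quadratic form $\sum_{i,j,\omega}o_{ij\omega}^{2}$, where
\begin{equation}
o_{ij\omega}=\frac1{\sqrt\mu}\sum_{p+q=\omega}\dot W_{(i,p),(j,q)}+\frac1{\sqrt h}\sum_{\nu}\dot W_{(j,\nu,\omega),(i,\nu,\omega)}.
\label{forms}
\end{equation}
The diagonal sum over $\nu$ was suggested by the role of maximally entangled vectors in the communication cost of bipartite operations, see \cite{Harrow}.

\begin{Lemma}\label{hard}
Let $R=abh\mu^{2}N_{1}N_{2}$. If $\kr(\tilde H)\le R/2$, then
\[
\|H_{0}-\tilde H\|_{2}\ge\|H_{0}\|_{2}/\sqrt{8\mu},\qquad \|H_{0}-\tilde H\|_{F}\ge\|H_{0}\|_{F}/\sqrt8.
\]
\end{Lemma}

\begin{proof}
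There are $N=R/(h\mu)$ linear forms in \eqref{forms}. Their coefficient vectors have disjoint supports and squared norm $2$. Thus $\|H_{0}\|_{2}=2$ and $\|H_{0}\|_{F}^{2}=4N$.

Let $M$ be the submatrix of $H_{0}$ whose rows are the pairs (port, label) of the first kind and whose columns are the pairs of the second kind. Both index sets are Cartesian products, so the corresponding submatrix $\tilde M$ of $\tilde H$ has $\kr(\tilde M)\le R/2$. We have
\[
M=\frac1{\sqrt{h\mu}}\sum_{i,j,\nu,p,q}\left(\e_{(i,p)}\e_{(j,\nu,p+q)}^{T}\right)\otimes\left(\e_{(j,q)}\e_{(i,\nu,p+q)}^{T}\right).
\]
Either factor of a term determines $(i,j,\nu,p,q)$. Hence the rearrangement of $M$ is $(h\mu)^{-1/2}$ times a permutation matrix of order $R$. The Eckart--Young theorem gives $\|M-\tilde M\|_{F}^{2}\ge R/(2h\mu)=N/2$. Since $M$ has $\mu N$ rows, it follows that $\|M-\tilde M\|_{2}^{2}\ge1/(2\mu)$.
\end{proof}

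\subsection{Realization by a Recurrent Network}

\begin{Lemma}\label{circuit}
Put $\ell=ah\mu+b\mu+5$ and suppose that
\begin{equation}
m\ge13\mu\max\{aN_{1},\,bhN_{2},\,ab\},\qquad n\ge2\ell(N_{1}+N_{2}),\qquad r\lfloor t/\ell\rfloor\ge N_{1}N_{2}.
\label{budget}
\end{equation}
Then $H_{0}$ is a limit of positive multiples of Hessians $H_{w}$ of networks with these dimensions and the loss summed over all steps. If $r=N_{1}=N_{2}=1$, the loss may instead be taken at the last step. If in addition $n\ge t$, the inputs may be taken orthonormal.
\end{Lemma}

\begin{proof}
We first prescribe $U$ and all pre-activations, and then find $W$ and inputs that produce them.

\textit{Gates.} A gate is a pair of neurons with the same incoming feedback weights. The second neuron always has pre-activation $y_{0}$. The first has pre-activation $y_{1}$ when the gate is open and $y_{0}$ when it is closed. The signal of a gate is the difference of its two components of $\dot{\z}$, divided by $\phi_{1}-\phi_{0}$. An outgoing edge of weight $w$ is implemented by the entries $\pm w/(\phi_{1}-\phi_{0})$ of $U$. By \eqref{linearized}, apart from the direct term $\dot W\x^{(s)}$, the signal of an open gate is the weighted sum of its incoming signals from the previous step, and the signal of a closed gate is zero.

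\textit{Wiring.} Each port is a single neuron and has its own \textit{selector} gate. Write $\bar\imath=i\bmod a$ and $\bar\jmath=j\bmod b$. For each of the $ab\mu$ addresses $(\bar\imath,\bar\jmath,\omega)$ there are three gates, called \textit{relay}, \textit{memory} and \textit{reader}, and one \textit{output} neuron. This uses $3\mu aN_{1}+3\mu bhN_{2}+7\mu ab\le m$ neurons. The remaining neurons are isolated. All neurons outside the gates always have pre-activation $y_{1}$.

Let $\gamma$ be a large number, and let a dot stand for all values of an index. The edges are as follows, with weight $1$ unless stated otherwise.
\begin{itemize}
\item A port feeds its selector, with weight $\gamma/\sqrt\mu$ for the first kind and $\gamma/\sqrt h$ for the second.
\item The selector of $(i,p)$ feeds the relays $(\bar\imath,\cdot,p)$. The selector of $(j,\nu,\omega)$ feeds the relays $(\cdot,\bar\jmath,\cdot)$.
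\item At each address the relay feeds the memory, the memory feeds the reader, and the reader feeds the output. The last of these edges has weight $\gamma$.
\item The memory $(\bar\imath,\bar\jmath,\omega)$ feeds the memory $(\bar\imath,\bar\jmath,\omega+1)$.
\end{itemize}

\textit{Schedule.} There are $N_{1}N_{2}$ rounds of $\ell$ steps, each contained in one sequence. They fit by \eqref{budget}. Unused steps are placed at the start of the sequences, with all gates closed. Round $(k_{1},k_{2})$ handles the indices with $\lfloor i/a\rfloor=k_{1}$ and $\lfloor j/b\rfloor=k_{2}$. Its first $\ell-5$ steps carry the labels $(i,\nu,\omega)$ and $(j,q)$ with these indices, one label per step.

Let $s_{0}$ be the last labelled step of the round. Put the label $(j,q)$, with $0\le q<\mu$, at step $s_{0}-\bar\jmath\mu-q$. Put the labels of the second kind before these, in a fixed order of $(\bar\imath,\nu,\omega)$. Gates are closed except as follows.
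\begin{itemize}
\item If step $s$ has the label $(j,q)$, open at step $s+1$ the selectors of all $(i,p)$ with $i$ in the round, and at step $s+2$ the relays $(\cdot,\bar\jmath,\cdot)$.
\item If step $s$ has the label $(i,\nu,\omega)$, open at step $s+1$ the selectors of $(j,\nu,\omega)$ for all $j$ in the round, and at step $s+2$ the relays $(\bar\imath,\cdot,\omega-(s_{0}-s))$.
\item The memories are open from the start of the round through step $s_{0}+3$. The readers are open at step $s_{0}+4$.
\end{itemize}

\textit{The limit.} For the moment, evaluate \eqref{linearized} with $\x^{(s)}$ equal to the coordinate vector of the label of step $s$, or to zero if there is no label. A port signal selected from step $s$ enters the memory at step $s+3$. By step $s_{0}+3$ its last address coordinate has increased by $s_{0}-s$. So $\dot W_{(i,p),(j,q)}$ arrives at the address $(\bar\imath,\bar\jmath,p+q)$, and $\dot W_{(j,\nu,\omega),(i,\nu,\omega)}$ arrives at $(\bar\imath,\bar\jmath,\omega)$. The memories are then read and cleared. Thus the ports contribute $\gamma^{2}\phi_{1}^{2}\,o_{ij\omega}$ to the output $(\bar\imath,\bar\jmath,\omega)$ at step $s_{0}+5$, and nothing to the outputs at the other steps of the round.

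Only a path from a port to an output contains two edges with the factor $\gamma$. All other contributions to $\dot{\z}$ are therefore $O(\gamma)$. After division by $\gamma^{4}\phi_{1}^{4}$, the quadratic form tends to that of $H_{0}$ as $\gamma\to\infty$. If there is one round and one sequence, the outputs appear at step $t$, so the loss at that step suffices.

\textit{Producing the pre-activations.} Take $\mathbf b=0$. We need $W\x^{(s)}=\mathbf p^{(s)}$, where $\mathbf p^{(s)}=\y^{(s)}-U\z^{(s-1)}$ is already prescribed. At a fixed position in a round, the state of each neuron depends on at most one of $k_{1},k_{2}$. So $\y^{(s)}$ and $\z^{(s)}$ are each the sum of a vector determined by $k_{1}$ and the position, and a vector determined by $k_{2}$ and the position. The state before a round or an unused step is either zero or the state with all gates closed. Hence the vectors $\mathbf p^{(s)}$ span a space of dimension at most $\ell(N_{1}+N_{2})+2$.

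Let the columns of $O$ be an orthonormal basis of this space. Append the coordinates $\theta O^{T}\mathbf p^{(s)}$ to the label coordinates of $\x^{(s)}$, and set $W=[\,0,\ \theta^{-1}O\,]$. There are $ah\mu N_{1}+b\mu N_{2}\le\ell(N_{1}+N_{2})-2$ labels, so $n$ coordinates suffice, and we pad with zeros. For every $\theta>0$ this network has the prescribed pre-activations. For fixed $\gamma$ its Hessian tends, as $\theta\to0$, to the form evaluated above.

Finally, if $r=N_{1}=N_{2}=1$ and $n\ge t$, every label occurs once. We may then take $\x^{(s)}=\e_{s}$ and $W\e_{s}=\mathbf p^{(s)}$, identifying each label with its step. Port signals from unlabelled steps meet closed selectors, so the limit is unchanged.
\end{proof}

\subsection{Optimality of the Number of Terms}

\begin{Theorem}\label{lower}
Let $f$ be non-affine, let $m,n,t,r$ be positive integers and let $0<\eps\le1/3$. In each of the following cases there is a one-layer network with these dimensions, squared error loss and targets equal to its outputs, that has the stated property.
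\begin{enumerate}
\item[(a)] For $r=1$ and the loss at the last step,
\[
\kr_{\eps\|H_{w}\|_{2}}(H_{w})\ge c\min\left\{R_{0},\ m\sqrt{\bar n}/\eps\right\}.
\]
If $n\ge t$, the inputs can be orthonormal, so that $\|H_{w}\|_{2}=\|C\|_{2}\|Z\|_{2}^{2}$.
\item[(b)] For $t\ge7$ and the loss summed over all steps,
\[
\kr_{\eps\|H_{w}\|_{2}}(H_{w})\ge c\min\left\{R_{0},\ (m^{2}\bar nS^{2}/\eps^{2})^{1/3}\right\}.
\]
\item[(c)] For $t\ge7$ and the loss summed over all steps, $\|H_{w}-\tilde H\|_{F}\le\frac13\|H_{w}\|_{F}$ implies $\kr(\tilde H)\ge cR_{0}$.
\item[(d)] For $r=1$, $m,n\ge t$ and the loss at the last step, $\kr(H_{w})=t^{2}$.
\end{enumerate}
\end{Theorem}

\begin{proof}
In (a)--(c), if $R_{0}\le28^{2}$, it suffices to have $H_{w}\ne0$. For this take $W=0$, $U=0$, all biases equal to $y_{1}$, and any nonzero inputs. So assume $m,\bar n\ge28$.

Write $[x]$ for the largest power of two not exceeding $x\ge1$. Put $m_{*}=[m/13]$ and $\mu_{*}=[1/(9\eps^{2})]$. If $\mu\le\mu_{*}$, then $1/\sqrt{8\mu}>\eps$. The relative distance from a nonzero matrix to the set $\{\kr\le R/2\}$ is continuous and invariant under scaling. By Lemmas \ref{hard} and \ref{circuit}, it is therefore enough to satisfy \eqref{budget} with $\mu\le\mu_{*}$ and with $R=abh\mu^{2}N_{1}N_{2}$ of the claimed order.

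All parameters will be powers of two. When several powers of two range independently over intervals, their product takes every power of two between its extreme values.

(a) Put $N_{1}=N_{2}=1$, $t_{*}=[\bar n/28]$ and
\[
R=\left[\min\{t_{*}^{2},\,m_{*}^{2},\,m_{*}\sqrt{\mu_{*}t_{*}}\}\right],\qquad n_{1}=\min(t_{*},R),\qquad n_{2}=R/n_{1}.
\]
Then $n_{2}\le n_{1}\le t_{*}$ and $n_{2}\le\sqrt R\le m_{*}$. Consider the ranges
\[
1\le a,h\le m_{*}/n_{2},\qquad 1\le\mu\le\min(\mu_{*},n_{2}).
\]
The largest value of $ah\mu$ is at least $n_{1}$. Indeed, if $n_{2}\le\mu_{*}$, it is $m_{*}^{2}/n_{2}\ge n_{1}$. Otherwise $n_{2}>1$, so $n_{1}=t_{*}$, and it is $\mu_{*}m_{*}^{2}t_{*}^{2}/R^{2}\ge t_{*}$. Choose $ah\mu=n_{1}$ and $b=n_{2}/\mu$. Then $abh\mu^{2}=R$. Moreover, $\mu a\le\mu ab=an_{2}\le m_{*}$, $\mu bh=hn_{2}\le m_{*}$ and $4\ell\le28t_{*}\le\bar n$. This is \eqref{budget}.

(b) Put $t_{*}=[t/7]$, $S_{*}=[r]\,t_{*}$, $n_{*}=\min([n/28],S_{*})$ and
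\[
R=\left[\min\{S_{*}t_{*},\,m_{*}^{2},\,n_{*}^{2},\,(\mu_{*}m_{*}^{2}n_{*}S_{*}^{2})^{1/3}\}\right].
\]
This has the claimed order, because $S_{*}t_{*}\le S_{*}^{2}$. Next put
\[
\tau=\max(1,R/S_{*}),\qquad n_{1}=\min(n_{*},\,m_{*}\tau,\,R/\tau),\qquad n_{2}=R/n_{1}.
\]
We have $\tau\le t_{*}$ and $\tau\le\sqrt R\le m_{*}$. Each of the three candidates for $n_{1}$ is at least $\sqrt R$, so $\tau\le n_{2}\le\sqrt R\le n_{1}\le n_{*}$. Since $R\le m_{*}^{2}$, the ranges
\[
1\le a\le m_{*}/\tau,\qquad \max(1,n_{1}/m_{*})\le h\le m_{*}/n_{2},\qquad 1\le\mu\le\mu_{*}
\]
are nonempty. The smallest value of $ah\mu$ is at most $\tau$, because $n_{1}\le m_{*}\tau$. The largest is at least $\tau$ provided that
\begin{equation}
\tau^{2}R\le\mu_{*}m_{*}^{2}n_{1}.
\label{feasible}
\end{equation}
For $\tau=1$ this follows from $R\le m_{*}^{2}$. Otherwise $R/\tau=S_{*}\ge n_{*}$, so $n_{1}$ equals $n_{*}$ or $m_{*}\tau$. In the first case \eqref{feasible} is the last constraint in the definition of $R$. In the second case it follows from $\tau R\le m_{*}^{3}$.

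Choose $ah\mu=\tau$, $b=ah$, $N_{1}=n_{1}/\tau$ and $N_{2}=n_{2}/\tau$. Then $abh\mu^{2}N_{1}N_{2}=R$. The numbers $\mu aN_{1}=n_{1}/h$, $\mu bhN_{2}=hn_{2}$ and $\mu ab=a\tau$ are at most $m_{*}$. Also $\ell\le7\tau$, so
\[
2\ell(N_{1}+N_{2})\le28n_{*}\le n,\qquad r\lfloor t/\ell\rfloor\ge S_{*}/\tau\ge R/\tau^{2}=N_{1}N_{2}.
\]
This is \eqref{budget}.

(c) The Frobenius bound in Lemma \ref{hard} holds for every $\mu$, and $1/\sqrt8>1/3$. Repeat (b) with $\mu_{*}$ so large that the last constraint on $R$ is inactive.

(d) Take $\x^{(s)}=\e_{s}$ and $\phi_{1}U=X\Delta X^{-1}$, where $\Delta$ is diagonal with distinct entries and $X^{T}X=I+\mathbf 1\mathbf 1^{T}$. Choose $W$ so that all pre-activations equal $y_{1}$. By \eqref{linearized},
\[
X^{T}C_{s\zeta}X=\phi_{1}^{2}\,\Delta^{t-s}(I+\mathbf 1\mathbf 1^{T})\Delta^{t-\zeta}.
\]
The middle factor has no zero entry. A linear relation among the $C_{s\zeta}$ thus gives a polynomial in two variables, of degree less than $t$ in each, that vanishes on an $m\times m$ grid. Since $m\ge t$, the polynomial is zero. So the $t^{2}$ blocks are linearly independent.
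\end{proof}

\section{Conclusion}

The $t^{2}$ Kronecker products in Naumov's expression are needed to represent the weight Hessian exactly. In the spectral norm, for one sequence and fixed depth, fewer terms suffice once $t$ is large compared with $(m/\eps)^{2/3}$, up to a logarithm for general activation functions. For one-layer ReLU networks we have found the worst-case number of terms up to a constant factor, both for the loss at the last step of a sequence and for the loss summed over a mini-batch.

Some questions remain open. We do not know whether the logarithm in \eqref{main_a} is necessary, or whether \eqref{main_b} holds with the error $\eps\|H_{w}\|_{2}$ when $C$ is indefinite and the inputs are ill conditioned. Our lower bounds use one layer and specially chosen weights, so they do not settle the dependence on depth or the behavior of trained networks.

\end{document}
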